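# Sharp Asymptotic Thresholds for Joint Frequency and Chirp-Rate Estimation: Gauss-Sum Jumps and the Cost of Scalloping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei *et al.* recently modeled the breakdown threshold of joint frequency and chirp-rate estimation through a cell count and the scalloping loss of a padded dechirp–FFT bank. We determine how low the threshold can be. The setting is one chirp in white Gaussian noise, with $N\to\infty$ samples, unrestricted frequency, a chirp-rate prior of order $N^b$ cells ($0\le b\le2$), and integrated SNR $g\ln N$. On each axis we find the critical $g$. Below it, every estimator has an unbounded worst-case ratio of mean-squared error to the Cramér–Rao bound. Above it, a fixed-schedule estimator without zero-padding attains the bound uniformly. For priors of fixed width below 1 cycle/sample², Gauss-sum sidelobes make the chirp-rate threshold jump at the widths $1/5$, $1/4$, $1/3$ and $1/2$. For $b\le1$ we also find the exact frequency threshold of peak picking at each cell position. With threefold padding and one-cell branch spacing, its worst-case gap to the limit over interior cells is between $0.20$ and $0.26$ dB, about half the scalloping loss. For unrestricted polynomial phase of degree $d\ge2$, the threshold of the leading coefficient is $g=4d/(1-\cos(\pi/2^d))$, which grows asymptotically by 6 dB per degree.

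## I. Introduction

Estimators of the frequency and chirp rate of a noisy chirp follow the Cramér–Rao bound (CRB) only above a threshold signal-to-noise ratio (SNR). Below it, rare acquisition errors dominate the mean-squared error (MSE). Wei *et al.* [1] asked for an estimator whose accuracy and threshold are uniform over the residual cell, and proposed peak picking in a threefold-padded dechirp–FFT bank followed by interpolation. In their calibrated model, an effective number of independent cells sets the threshold, and the scalloping loss sets its dependence on the cell position. The model does not say how much a different estimator could gain.

For a single tone, the outlier analysis of Rife and Boorstyn [2] was developed in [3], [4], and sidelobes enter the interval-error approximations of [5]. For chirps, the coarse search of [6] lowers the threshold without locating it. These analyses concern particular estimators. Limits for all estimators are studied in parameter modulation, where the error exponent of orthogonal signals governs gross errors [7]–[9]. Balancing that exponent against the local error gives the classical threshold $6\ln N$ for one parameter with $N$ cells [7], [8]. The same balance is one term of our answer, and we claim no novelty for it.

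Sampled chirps, however, are far from orthogonal. Their Gauss-sum sidelobes appear in the discrete chirp-Fourier transform [10] and in polyphase sequences [11]. Polynomial-phase theory has characterized exact aliasing [12] and analyzed estimators over the identifiable region at fixed or high SNR [13], [14]. In additive combinatorics, a differencing argument shows that distinct polynomial phases are separated [15]. We use a sharp form of that argument. To our knowledge, the effect of these sidelobes on the best attainable threshold has not been determined.

This paper makes three contributions, all to leading order as $N\to\infty$ in white Gaussian noise.

1. **The minimax threshold on both axes** (Theorem 1). It is the larger of a cell-count term and a Gauss-sum term. An estimator with no padding and asymptotically fewer branches than that of [1] attains it.
2. **The frequency threshold of peak picking at each cell position**, for priors of $O(N)$ chirp-rate cells (Theorem 2). Neighboring outputs must fade together before an outlier occurs, so the penalty can be smaller than the scalloping loss. With one-cell branch spacing, the worst-case threshold of the acquisition in [1] can be improved by $0.20$ dB, but not by more than $0.26$ dB.
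3. **The minimax threshold for the leading coefficient of an unrestricted polynomial phase** (Theorem 3). It is exponential in the degree, although the logarithm of the cell count is only quadratic in the degree.

Section II fixes the model, and Section III gives the estimator. Section IV states the theorems, Section V evaluates them at $N=256$, and Section VI concludes. The proofs are in the appendices.

## II. Signal Model and Joint Cramér–Rao Bound

### A. Signal Model

Write $e(x)=e^{j2\pi x}$, $n'=n-(N-1)/2$ and $\ell=\ln N$. After scaling, the centered model of [1] is

$$y=\sqrt\Gamma\,e^{j\phi}s_\vartheta+w,\qquad s_\vartheta[n]=N^{-1/2}e\bigl(\nu_cn'+\tfrac12\mu n'^2\bigr),\quad 0\le n<N. \tag{1}$$

Here $\vartheta=(\nu_c,\mu)$, the phase $\phi$ is unknown, and $w\sim\mathcal{CN}(0,I_N)$. The integrated SNR is $\Gamma=N\rho$, where $\rho$ is the SNR per sample. In asymptotic statements $\Gamma=g\ell$ with $g>0$ fixed.

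The frequency ranges over $\mathbb R/\mathbb Z$, and its error is measured by the distance $|\cdot|_{\mathbb T}$ to the nearest integer. The chirp rate ranges over $[-B/2,B/2]$, which spans

$$K=BN^2=\kappa N^b$$

cells, with $\kappa>0$ and $b\in[0,2]$ fixed. The fixed-duration convention of [1] has $b=0$. A fixed sampling rate gives $b=2$, in which case we require $B=\kappa<1$ to exclude aliasing.

### B. Residual Cell and Efficiency

An offset $(\nu,\mu)$ with $|\nu|\le\frac12$ equals $u=(N\nu,N^2\mu)$ in *cells*, and $|u|$ denotes its maximum norm. The true parameter in cells is $(k_0+\delta_\nu,\,i_0+\delta_\mu)$, with integers $k_0,i_0$ and residuals in $[-\frac12,\frac12]$. The bounds are [1]

$$\mathrm{CRB}_{\nu_c}=\frac{3}{2\pi^2\Gamma(N^2-1)},\qquad \mathrm{CRB}_\mu=\frac{90}{\pi^2\Gamma(N^2-1)(N^2-4)}. \tag{2}$$

For $\theta\in\{\nu_c,\mu\}$, let $\eta_\theta=\mathrm{MSE}_\theta/\mathrm{CRB}_\theta$ and

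$$\eta^*_\theta=\inf_{\hat\theta}\ \sup_{\vartheta,\phi}\ \eta_\theta .$$

The infimum is over all estimators, including biased ones and those that know $\Gamma$.

## III. Proposed Estimator

The estimator has two stages. The coarse stage adds the energies of adjacent FFT bins, as in excess-power detection [16], and the fine stage searches a small grid. Fix integers $D=D_N\to\infty$ with $D=o(\ell)$.

**Algorithm 1.**

1. Split the chirp-rate prior into $\lceil K/D\rceil$ equal intervals with midpoints $m_i$. For each $i$, compute $Y_i[k]=\langle y,s_{(k/N,m_i)}\rangle$ by one unpadded dechirp–FFT.
2. Select the pair $(i,k)$ that maximizes $\sum_{|k'|\le D}|Y_i[k+k']|^2$, with indices modulo $N$.
3. Form the grid of spacing $1/\ell$ cells within $\ell$ cells of the selected point $(k/N,m_i)$. Return its point with the largest $|\langle y,s_\vartheta\rangle|$.

*Computational complexity.* Step 3 can be carried out by Taylor expansion, as in [17]. After the selected template is removed, each correlation uses the weights $e(-u_1t-u_2t^2/2)$ at $t=n'/N$, with $|u|\le\ell$. This function is bounded by $N^{3\pi}$ on the complex circle $|t|=1$. Its Taylor polynomial of degree $\lceil11\log_2N\rceil$ therefore has error at most $1/N$ on $[-\frac12,\frac12]$.

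Thus $O(\ell)$ moments of the data give all $O(\ell^4)$ correlations to within $\|y\|/N$, a tolerance that the analysis allows. The total is $O((1+K/D)N\log N)$ arithmetic operations, on a schedule independent of the data and the SNR. When $K$ is bounded and $N$ is large, acquisition uses one FFT and no dechirping.

## IV. Theoretical Analysis

### A. Minimax Threshold of the Joint Problem

Define the ambiguity function and the energy that it places in a window of bins:

$$R(\nu,\mu)=\frac1N\sum_ne\bigl(\nu n'+\tfrac12\mu n'^2\bigr),\qquad T(\nu,\mu)=\sum_{|k|\le D}|R(\nu+k/N,\mu)|^2 .$$

Put $r=\lceil1/B\rceil^{-1/2}$ if $b=2$, and $r=0$ otherwise.

**Lemma 1 (Sidelobes).** *Let $0\le D=o(\ell)$ and fix $\varepsilon>0$. The following hold for large $N$, uniformly in $\nu$ and $|\mu|\le B$.*

*(i) Suppose $|u_2|\le\ell^6$. Then $|R|\le2/|u_1|$ if $|u_1|\ge|u_2|$. Also, $T\le\varepsilon^2$ if $|u|\ge C_\varepsilon(D+1)$, for a constant $C_\varepsilon$.*

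*(ii) Suppose $|u_2|>\ell^6$. Then $T\le\varepsilon^2$, unless $b=2$ and $u_2$ lies in one of $O_\varepsilon(1)$ intervals of length $2\ell^6$. On those intervals $T\le r^2+o(1)$.*

*Proof:* See Appendix B.

The next lemma treats the fine stage for any fixed phase degree $d$. A template has offset $u\in\mathbb R^d$ if, up to a constant phase, it is the true signal times $e(\sum_{k=1}^du_k(n'/N)^k/k!)$.

**Lemma 2 (Local efficiency).** *Let $\hat u$ maximize the correlation magnitude, to within $2\|y\|/N$, over a finite set $\mathcal G$ of offsets that may depend on the data. Fix $C_0$. Let $\mathcal S$ be an event on which $|\hat u|\le2\ell$ and every $u$ with $|u|\le1$ is within $C_0/\ell$ of $\mathcal G$. Then, uniformly in the true parameter,*

$$\mathbb E[\hat u_k^2\,1_{\mathcal S}]\le(1+o(1))\,\mathrm{CRB}_{u_k},$$

*with asymptotic equality if $\Pr(\mathcal S)\to1$.*

*Proof:* See Appendix C.

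Let $a=1+b$, $\beta_{\nu_c}=1$ and $\beta_\mu=b$. The search has order $N^a$ cells in total and order $N^{\beta_\theta}$ cells along axis $\theta$. The exponent of orthogonal signaling is

$$E(g)=\min_{\tau\ge\sqrt a}\bigl\{(\sqrt g-\tau)_+^2+\tau^2-a\bigr\}=\begin{cases}0,&g\le a,\\(\sqrt g-\sqrt a)^2,&a\le g\le4a,\\ g/2-a,&g\ge4a.\end{cases} \tag{3}$$

**Theorem 1 (Minimax threshold).** *In the model of Section II, define*

$$g_\theta=\max\Bigl\{G_\theta,\ \frac{4\beta_\theta}{1-r}\Bigr\},\qquad G_\theta=\begin{cases}2a+4\beta_\theta,&a\le2\beta_\theta,\\ \bigl(\sqrt a+\sqrt{2\beta_\theta}\bigr)^2,&a\ge2\beta_\theta.\end{cases} \tag{4}$$

*(i) If $g<g_\theta$, then $\eta^*_\theta\to\infty$, and*

$$\eta_\theta^*=N^{\,2\beta_\theta-\min\{E(g),\ g(1-r)/2\}+o(1)}. \tag{5}$$

*(ii) If $g>g_\theta$, then Algorithm 1 has $\eta_\theta\to1$ uniformly in $(\vartheta,\phi)$.*

*Proof:* See Appendix D.

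For $b\le1$ the frequency threshold is $g_{\nu_c}=6+2b$. For $b=2$ the thresholds are as follows.

| Prior width $B$ | $g_{\nu_c}$ | $g_\mu$ |
|---|---|---|
| $(0,\frac15)$ | $5+2\sqrt6\approx9.90$ | $14$ |
| $[\frac15,\frac14)$ | $5+2\sqrt6$ | $10+2\sqrt5\approx14.47$ |
| $[\frac14,\frac13)$ | $5+2\sqrt6$ | $16$ |
| $[\frac13,\frac12)$ | $5+2\sqrt6$ | $12+4\sqrt3\approx18.93$ |
| $[\frac12,1)$ | $8+4\sqrt2\approx13.66$ | $16+8\sqrt2\approx27.31$ |

*Remark 1 (Role of the cell count).* Every row has $N^{3+o(1)}$ cells. The jumps come from competitors at chirp-rate offset $1/q$, whose correlation with the signal tends to $q^{-1/2}$. The asymptotic formula in [1, Theorem 1(iii)], which equates $\Gamma$ with the logarithm of the cell count apart from scalloping, corresponds to $g=a$. That is where outliers start to become rare. Efficiency in MSE further requires their probability to fall below $N^{-2\beta_\theta}$.

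### B. Cell-Position Dependence of Peak Picking

Consider the bank of templates $(k/(M_{\rm fac}N),\,i/N^2)$, with integers $k$ and $|i|\le K/2$ and a fixed integer padding factor $M_{\rm fac}$. Peak picking selects the output of largest magnitude. This is the acquisition of [1] at its nominal branch spacing of one cell.

Hold $i_0,\delta_\nu,\delta_\mu$ fixed. The offsets of the templates from the truth form, in the limit, the set

$$\mathcal U=\{(k/M_{\rm fac}-\delta_\nu,\ i-i_0-\delta_\mu)\},$$

where $|i|\le\kappa/2$ if $b=0$ and $i\in\mathbb Z$ otherwise. In $L^2[-\frac12,\frac12]$, put $f_u(t)=e(u_1t+u_2t^2/2)$. Let $\mathcal C$ be the closure of the finite sums $\sum_{u\in\mathcal U}\lambda_uf_u$ with complex weights satisfying $\sum|\lambda_u|\le1$. Define

$$\Lambda=\max_{v\in\mathcal C}\frac{2|\langle1,v\rangle|^2}{1+\|v\|^2},\qquad L=\max_{u\in\mathcal U}|\langle1,f_u\rangle| . \tag{6}$$

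The quantity $L^2$ is the scalloping factor, with both axes included.

**Theorem 2 (Threshold of peak picking).** *Let $0\le b\le1$ and $g_{\rm pk}=(6+2b)/\Lambda$.*

*(i) If $g<g_{\rm pk}$, every estimator whose frequency output stays within $o(N)$ bins of the bank peak has $\eta_{\nu_c}\to\infty$.*

*(ii) If $g>g_{\rm pk}$, peak picking followed by Step 3 of Algorithm 1 has $\eta_{\nu_c}\to1$.*

*(iii) $L^2\le\Lambda\le2L^2/(1+L^2)$.*

**Corollary 1 (Threefold padding).** *Let $M_{\rm fac}=3$ and $b\le1$. If the true chirp rate lies between two branches, then $\Lambda\ge0.943$. At $(\delta_\nu,\delta_\mu)=(\frac12,0)$, $0.953\le\Lambda\le0.954$. The largest value of $g_{\rm pk}/g_{\nu_c}$ over these positions is therefore between $0.20$ and $0.26$ dB.*

*Proof:* See Appendix E for both statements.

*Remark 2 (Scope).* At $(\frac12,0)$ the scalloping loss is $0.40$ dB, about twice the threshold penalty. By (iii), no fixed padding factor removes the penalty off the grid. Part (i) covers the complete estimator of [1], whose clipped updates move the frequency by at most two bins. Part (ii) uses our fine stage and does not establish the contraction assumption of [1].

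### C. Cubic and Higher-Order Phase

The jerk bias analyzed in [1] can be removed by fitting a cubic term. When the coefficients are unrestricted, this has a large threshold cost.

Replace the signal in (1) by $N^{-1/2}e(P(n))$, where $P$ is any real polynomial of degree at most $d$. The estimand is its $d$th difference $\alpha\in\mathbb R/\mathbb Z$, with circular error. Thus $\alpha$ is the chirp rate for $d=2$ and the jerk for $d=3$. Its CRB has order $1/(\Gamma N^{2d})$.

**Theorem 3 (Threshold at degree $d$).** *Fix $d\ge2$. For every $N>d$ and $\Gamma>0$, every estimator satisfies*

$$\sup_P\mathbb E|\hat\alpha-\alpha|_{\mathbb T}^2\ \ge\ \tfrac18\,Q\Bigl(\sqrt{\Gamma\bigl(1-\cos(\pi/2^d)\bigr)}\Bigr), \tag{7}$$

*where $Q$ is the standard Gaussian tail. Let*

$$g_d=\frac{4d}{1-\cos(\pi/2^d)}.$$

*If $g<g_d$, then $\eta^*_\alpha\to\infty$. If $g>g_d$, maximum likelihood on a fine grid has $\eta_\alpha\to1$ uniformly in $P$.*

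*Proof:* See Appendix F.

The first values are $g_2\approx27.3$, $g_3\approx157.6$ and $g_4\approx833$, and $g_{d+1}/g_d\to4$. The corresponding cell-count exponents $d(d+1)/2$ are only $3$, $6$ and $10$.

## V. Numerical Results

The values below are evaluations of closed forms at $N=256$. No simulation was run.

### A. Narrow Prior

The experiments of [1] use $K\approx66$. The leading-order frequency threshold is then $\Gamma=6\ln N+2\ln K\approx41.6$, or $\rho\approx-7.9$ dB, with no fitted constant. The onsets measured in [1] are $-8.5$ to $-8.0$ dB, while the logarithm of its calibrated cell count corresponds to $-14.2$ dB. Our value omits $o(\ln N)$ terms and is not a finite-length bound.

The same caution applies to Theorem 2. Without padding, the choice $v=\cos\pi t$ bounds the limiting penalty at $(\frac12,0)$ by $2.7$ dB. At $N=256$, and with its own refinement, [1] measures $3.8$ dB at the cell corner.

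### B. Wide Prior

The bound (7) holds at finite length. For $d=2$ its proof uses two chirp rates that differ by $\frac12$, so it applies to (1) whenever $B\ge\frac12$. With $Q(x)\ge xe^{-x^2/2}/(\sqrt{2\pi}(1+x^2))$, it gives

$$\eta_\mu^*>2600\ \text{ at }\rho=-5\text{ dB},\qquad \eta^*_\mu>3\ \text{ at }\rho=-3\text{ dB}.$$

The independent-cell model of [1] has outlier probability at most $\frac12\mathcal M\exp(-9\Gamma/(2\pi^2))$ for $M_{\rm fac}=3$, where $\mathcal M$ is the cell count. Take $B=\frac12$ and count every evaluated template, so that $\mathcal M=768\times32769$. The model then predicts $\eta_\mu<2$ at $-5$ dB. It was calibrated on a narrow prior, and on this wide one it lies three orders of magnitude below the worst-case MSE of every estimator.

## VI. Conclusion

We found the leading-order SNR at which joint frequency and chirp-rate estimation becomes uniformly efficient. For narrow priors, threefold-padded peak picking is within $0.26$ dB of the frequency limit, and an unpadded energy bank closes the gap. For wide priors and for higher phase degrees, a few arithmetic sidelobes can set the threshold in place of the cell count. The lower-order terms of the thresholds, and the performance of Algorithm 1 at practical lengths, remain open.

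## Appendix A. Preliminary Estimates

Below, $s$ is the true unit signal including its phase. The symbol $\Pi_V$ denotes orthogonal projection onto $V$, and $V+v$ is the span of $V$ and $v$. We let $N\to\infty$ first and $\varepsilon\to0$ afterwards.

**(A1) Projected noise.** If $\dim V=o(\ell)$ and $x\ge0$ is fixed, then $\Pr(\|\Pi_Vw\|^2\ge x\ell)\le N^{-x+o(1)}$. This follows from the Chernoff bound $(1-t)^{-\dim V}N^{-tx}$, valid for every $0<t<1$.

**(A2) Change of mean.** Suppose an event has probability at least $\frac12$ after the mean of $y$ is moved by $z$. Then its original probability is at least $\frac14\exp(-\|z\|^2-3\|z\|)$. Indeed, under the moved law the log-likelihood ratio has mean $\|z\|^2$ and variance $2\|z\|^2$. By Chebyshev's inequality, it exceeds $\|z\|^2+3\|z\|$ with probability below $\frac14$.

**(A3) Two classes.** Suppose the $\theta$-values of two finite parameter sets are at least $\Delta$ apart, and let $p_0,p_1$ be the densities of their uniform mixtures. The squared distances from any estimate to the two sets sum to at least $\Delta^2/2$. Hence the worst-case MSE is at least $\frac14\Delta^2\int\min(p_0,p_1)$. For two single signals whose inner product has real part $\varrho$, this integral equals $2Q(\sqrt{\Gamma(1-\varrho)})$.

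**(A4) One competitor.** Let $v$ be a unit vector with $\|v-s\|=o(1)$. Let $\dim V=o(\ell)$ and $\|\Pi_Vs\|\le\varrho+o(1)$, where $\varrho<1$. Then

$$\Pr\bigl(\|\Pi_Vy\|\ge|\langle y,v\rangle|\bigr)\le N^{-g(1-\varrho)/2+o(1)}.$$

On this event some unit $v'\in V$ has $\operatorname{Re}\langle y,v'-v\rangle\ge0$. Put $x=\operatorname{Re}\langle v,v'\rangle\le\varrho+o(1)$. Then $\operatorname{Re}\langle w,v'-v\rangle\ge\sqrt\Gamma(1-x-o(1))$ and $\|v'-v\|^2=2(1-x)$. So $\|\Pi_{V+v}w\|^2\ge\Gamma(1-\varrho-o(1))/2$, and (A1) applies.

**(A5) Near orthogonality.** For a unit vector $v$,

$$|\langle w,v\rangle|^2+\|\Pi_Vw\|^2\le(1+\|\Pi_Vv\|)\,\|\Pi_{V+v}w\|^2 .$$

The factor on the right is the largest eigenvalue of the Gram matrix of $v$ and an orthonormal basis of $V$.

We also use two classical bounds. The Kusmin–Landau inequality [18] states that $|\sum e(f(n))|\le1/\lambda$ if the increments of $f$ are monotone and lie in $[\lambda,1-\lambda]$. By [19, Theorem 7.3],

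$$I(u):=\int_{-1/2}^{1/2}e\Bigl(\sum_{k=1}^d\frac{u_kt^k}{k!}\Bigr)dt\qquad\text{satisfies}\qquad |I(u)|\le C_d(1+|u|)^{-1/d}. \tag{8}$$

## Appendix B. Proof of Lemma 1

(i) If $|u_1|\ge|u_2|$, the phase increments in $R$ are monotone and lie within $|\nu|/2$ of $\nu$. The Kusmin–Landau inequality with $\lambda=|\nu|/2$ gives $|R|\le2/|u_1|$. If $|u_1|<|u_2|\le\ell^6$, then $R=I(u)+O(\ell^6/N)$. In both cases $|R|^2\le C/|u|$. Hence $T\le C(2D+1)/(|u|-D)$ for $|u|>D$, which proves (i).

(ii) We first show that, for fixed $m$ and an integer $h\ge1$,

$$mh\le N/\ell\ \text{ and }\ |ih\mu|_{\mathbb T}\ge\ell^2/N\ \ (1\le i<m)\quad\Longrightarrow\quad T\le1/m+o(1). \tag{9}$$

Shifting the summation index by $h$ changes at most $2h$ terms, so

$$\bigl|\,|R(\nu+h\mu,\mu)|-|R(\nu,\mu)|\,\bigr|\le2h/N .$$

For $0\le i<m$, the square roots of $T(\nu+ih\mu,\mu)$ and $T(\nu,\mu)$ therefore differ by at most $2\sqrt{2D+1}/\ell=o(1)$.

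The unit tones within each of these $m$ windows are orthonormal. Tones in different windows are at least $(\ell^2-2D)/N$ apart in frequency, so their inner products have modulus at most $\ell^{-2}$. The Gram matrix of all the tones thus has norm at most $1+m(2D+1)/\ell^2=1+o(1)$. The $m$ energies sum to at most this norm, and (9) follows.

Now fix $m>2/\varepsilon^2$. If (9) applies with $h=1$, we are done. Otherwise $\mu=p/q+\xi$, where $p/q$ is reduced, $q<m$ and $|\xi|<\ell^2/N$. Take $h=q\lfloor N/\ell^3\rfloor$. For large $N$ we have $mh\le N/\ell$ and $|ih\mu|_{\mathbb T}=ih|\xi|$ for $i<m$. So (9) applies if $|\xi|>\ell^6/N^2$.

In the remaining case $|\xi|\le\ell^6/N^2$, and $p\ne0$ because $|u_2|>\ell^6$. Only finitely many fractions can occur. For large $N$, the constraint $|\mu|\le B$ therefore forces $b=2$ and $|p/q|\le B$, so $q\ge\lceil1/B\rceil$. Applying (9) with $(h,m)=(1,q)$ gives $T\le1/q+o(1)\le r^2+o(1)$. ∎

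## Appendix C. Proof of Lemma 2

Let $\psi_n\in\mathbb R^d$ have entries $2\pi(n'/N)^k/k!$, each minus its average over $n$. The matrix $J=N^{-1}\sum_n\psi_n\psi_n^{\mathsf T}$ has a positive definite limit, and the CRB matrix of $u$ is $J^{-1}/(2\Gamma)$. The correlation at offset $u$, divided by $\sqrt\Gamma$, has the same modulus as

$$Y(u)=F(u)+\Gamma^{-1/2}W(u),\qquad F(u)=\frac1N\sum_ne^{-ju\cdot\psi_n},\quad W(u)=\frac1{\sqrt N}\sum_n\tilde w_ne^{-ju\cdot\psi_n},$$

where $\tilde w\sim\mathcal{CN}(0,I_N)$.

Let $\mathcal H$ be the event that $\|y\|\le2\sqrt N$ and that $W$ and its derivatives through order two are bounded by $\Gamma^{1/8}$ on $|u|\le2\ell$. Every fixed derivative of $W$ is Gaussian with uniformly bounded variance. By the Sobolev inequality, its supremum on a unit cube has bounded moments of all orders. There are $O(\ell^d)$ cubes, so Markov's inequality gives $\Pr(\mathcal H^c)=O(\ell^{-10})$. The event $\mathcal S\setminus\mathcal H$ therefore contributes $o(1/\Gamma)$ to the MSE.

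Work on $\mathcal S\cap\mathcal H$, and put $\omega=\Gamma^{-3/8}$. Comparison with a point of $\mathcal G$ near zero gives $|F(\hat u)|\ge1-o(1)$. On $|u|\le2\ell$ we have $|F|=|I|+O(\ell/N)$. The function $|I|$ is continuous, is below one away from zero, and vanishes at infinity by (8). Hence $\hat u=o(1)$.

Put $u^*=\Gamma^{-1/2}J^{-1}\operatorname{Re}\nabla W(0)$, which is $O(\omega)$ on $\mathcal H$. For $|u|\le1$, Taylor expansion gives

$$|Y(u)|^2-|Y(0)|^2=2u^{\mathsf T}Ju^*-u^{\mathsf T}Ju+O\bigl(|u|^3+\omega|u|^2+\omega^2|u|\bigr).$$

At a point of $\mathcal G$ within $C_0/\ell$ of $u^*$, the right side is at least $u^{*\mathsf T}Ju^*-O(\omega^3)$. The same lower bound then holds at $\hat u$. Since $\hat u=o(1)$, this first gives $\hat u=O(\omega)$, and then

$$(\hat u-u^*)^{\mathsf T}J(\hat u-u^*)=O(\omega^3)=o(1/\Gamma).$$

Unconditionally, $u^*$ is centered Gaussian with covariance $J^{-1}/(2\Gamma)$. Both claims follow. ∎

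## Appendix D. Proof of Theorem 1

*Lower bound from the cell count.* Use the frequencies $k/N$ and $\lceil K\rceil+1$ equally spaced chirp rates that include $\pm B/2$, with $\phi=0$. For $\theta=\nu_c$, form the two classes $\nu_c\in[0,\frac14]$ and $\nu_c\in[\frac12,\frac34]$. For $\theta=\mu$, use $\mu\le-B/4$ and $\mu\ge B/4$. Each class has order $N^a$ points, and $\Delta^2/\mathrm{CRB}_\theta$ has order $\Gamma N^{2\beta_\theta}$.

By Parseval's identity, a given signal has correlation above $\varepsilon$ with at most $\varepsilon^{-2}$ grid frequencies at each chirp rate. By Lemma 1 with $D=0$, only $O_\varepsilon(\ell^6)$ chirp rates contribute. Greedy selection, alternating between the classes, therefore leaves $M=N^{a+o(1)}$ signals $s_i$ in each class with all pairwise correlations at most $\varepsilon$.

Let $P_\varnothing$ be the noise-only law and $X_i=\operatorname{Re}\langle y,s_i\rangle$. The likelihood ratio of $s_i$ against $P_\varnothing$ is $\exp(2\sqrt\Gamma X_i-\Gamma)$. Fix $\tau>\sqrt a$, put $t=\tau\sqrt\ell$, and take $\varepsilon$ so small that $(1-4\varepsilon)\tau>\sqrt a$. For $i$ in the first class and $k$ in the second, let $\mathcal A_{ik}$ be the event that $X_i$ and $X_k$ reach $t$ and no other statistic does. These $M^2$ events are disjoint.

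Move the mean from zero to $(1+3\varepsilon)t(s_i+s_k)$. Then $X_i$ and $X_k$ have means at least $(1+\varepsilon)t$, and the other statistics have means at most $4\varepsilon t$. All have variance $\frac12$, so a union bound shows that $\mathcal A_{ik}$ has probability tending to one. By (A2), $P_\varnothing(\mathcal A_{ik})\ge N^{-2\tau^2-O(\varepsilon)}$. On $\mathcal A_{ik}$, both mixture likelihood ratios are at least $M^{-1}\exp(2\sqrt\Gamma t-\Gamma)$. Summing over the events gives

$$\int\min(p_0,p_1)\ge N^{\,a-\tau^2-(\sqrt g-\tau)^2-O(\varepsilon)}.$$

For $g\ge a$, optimizing $\tau$ gives the exponent $-E(g)$. For $g<a$, the integral is at least its value at $g=a$, because a lower SNR can be simulated by adding noise. Now (A3) gives $\eta_\theta^*\ge N^{2\beta_\theta-E(g)-o(1)}$.

*Lower bound from a Gauss sum.* Let $b=2$ and $q=\lceil1/B\rceil\ge2$. The sequence $z_n=e(n(n-q)/(2q))$ has period $q$ and chirp rate $1/q$. Since $z_{n+h}\bar z_n$ is a constant times $e(hn/q)$, its periodic autocorrelation vanishes at all nonzero lags modulo $q$ (cf. [11]). Its $q$ Fourier coefficients thus all have modulus $q^{-1/2}=r$.

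It follows that $|R(\nu,1/q)|=r+O(1/N)$ at $q$ equally spaced frequencies, one of which has $|\nu|_{\mathbb T}\ge\frac14$. The prior contains two signals with this offset. Aligning their phases and applying (A3) gives, on both axes,

$$\eta_\theta^*\ge N^{2\beta_\theta-g(1-r)/2-o(1)}.$$

For $b<2$ this bound is not needed, because $r=0$ and $E(g)\le g/2$.

*Upper bound.* Identify each window in Step 2 with the span $V$ of its $2D+1$ templates. Its score is $\|\Pi_Vy\|^2$, and $\|\Pi_Vs\|^2=T$. Let $V_0$ be the window on the nearest branch that is centered at the nearest bin. Its chirp-rate offset is at most $D/2$ cells. By Lemma 1(i) and Parseval's identity,

$$1-\|\Pi_{V_0}s\|^2\le8\sum_{i\ge0}\bigl(D+\tfrac12+i\bigr)^{-2}\le8/D .$$

So $v=\Pi_{V_0}s/\|\Pi_{V_0}s\|$ satisfies $\|v-s\|=o(1)$. A selected window must have $\|\Pi_Vy\|\ge|\langle y,v\rangle|$. By Lemma 1, there are three kinds of window.

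*1) Windows with $T\le\varepsilon^2$.* There are $O(N^a)$ of these. Put $A=|\langle w,v\rangle|$, $Z=\|\Pi_Vw\|$ and $g'=(1-2\varepsilon)^2g$. Selection implies $A+Z\ge\sqrt{g'\ell}$.

If $Z<\sqrt{a\ell}$, then $A\ge(\sqrt{g'}-\sqrt a)_+\sqrt\ell$. This last event does not depend on $V$, and its probability is at most $N^{-E(g')}$. If $Z\ge\sqrt{a\ell}$, then $A^2+Z^2\ge(E(g')+a)\ell$ by (3). By (A5), (A1) and a union bound, a window of this kind is selected with probability at most $N^{-E(g)+O(\varepsilon)}$.

*2) Windows with $T>\varepsilon^2$ in the exceptional intervals.* They lie on $O_\varepsilon(\ell^6)$ branches. By Parseval's identity, each branch has at most $(2D+1)/\varepsilon^2$ of them. By (A4), one is selected with probability at most $N^{-g(1-r)/2+o(1)}$.

*3) The remaining windows.* Their centers are within $C_\varepsilon(D+1)=o(\ell)$ cells of the truth, so Lemma 2 applies to Step 3.

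The error on axis $\theta$ is always $O(N^{\beta_\theta}+\ell)$ cells. The first two kinds therefore contribute at most

$$N^{2\beta_\theta-\min\{E(g),\,g(1-r)/2\}+O(\varepsilon)}$$

to $\eta_\theta$, and the third contributes at most $1+o(1)$. By (3) and (4), the exponent in (5) is negative exactly when $g>g_\theta$. In that case the third kind is selected with probability tending to one, which proves (ii). For $g<g_\theta$, the upper and lower bounds give (5). Its exponent is positive if $\beta_\theta>0$.

*Divergence when $\beta_\theta=0$.* Here $b=0$, $\theta=\mu$ and $g<g_\mu=1$. Take as classes the $N$ orthogonal signals at $\mu=-B/2$ and the $N$ at $\mu=B/2$. Under $P_\varnothing$, each mixture likelihood ratio is the average of $N$ independent variables with mean one and $p$th moment $N^{gp(p-1)}$.

For independent centered variables and $1\le p\le2$, one has $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$ [20]. The $p$th absolute central moment of each ratio is thus $O(N^{(p-1)(gp-1)})$, which tends to zero if $1<p<\min(2,1/g)$. Hence $\int\min(p_0,p_1)\to1$, and (A3) bounds $\eta^*_\mu$ below by a positive multiple of $\Gamma$. ∎

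## Appendix E. Proofs of Theorem 2 and Corollary 1

*The maximizer.* The set $\mathcal C$ is convex and weakly compact, and the ratio in (6) is weakly upper semicontinuous. So a maximizer $v_*$ exists. Rotate it so that $m_*=\langle1,v_*\rangle>0$, and put $c=m_*/(1+\|v_*\|^2)$.

Differentiating along the segment from $v_*$ to any $v\in\mathcal C$ gives $\operatorname{Re}\langle1-cv_*,v-v_*\rangle\le0$. Also $\langle1-cv_*,v_*\rangle=c$. Taking for $v$ the rotations of $f_u$, we obtain

$$|\langle1-cv_*,f_u\rangle|\le c\quad(u\in\mathcal U),\qquad c^2(1+\|v_*\|^2)=\Lambda/2. \tag{10}$$

Approximate $v_*$ within $\varepsilon$ by a finite sum $\sum\lambda_uf_u$ with $\sum|\lambda_u|\le1$. Let $v_N[n]=s[n]\sum\lambda_uf_u(n'/N)$, which is a combination of bank templates with weights of the same moduli. Inner products at fixed offsets converge to their $L^2$ values. By Lemma 1 with $D=0$, there is a constant $C$ such that signals more than $C$ cells apart have correlation at most $\varepsilon$. Enlarge $C$ so that templates more than $C$ cells from the truth also have correlation at most $\varepsilon$ with $v_N$. Note that $g_{\rm pk}=2(a+2)/\Lambda$.

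(i) Since $\|v_*\|\le1$ and $a\le2$, (10) gives $c^2g_{\rm pk}=(a+2)/(1+\|v_*\|^2)\ge a$. As $g<g_{\rm pk}$, we may choose $\tau$ slightly above $c\sqrt{g_{\rm pk}}$ so that

$$\tau>\max(\sqrt a,\ c\sqrt g),\qquad \chi:=\tau^2+c^2\|v_*\|^2g<a+2 .$$

Let $s'$ be a template at frequency distance at least $\frac14$ from the truth. Move the mean of $y$ by

$$z=-c\sqrt\Gamma\,v_N+\tau\sqrt\ell\,s',\qquad\|z\|^2=(\chi+O(\varepsilon))\ell .$$

In units of $\sqrt\ell$, the noiseless output at $s'$ is now at least $\tau-O(\varepsilon)$. By (10), the outputs within $C$ cells of the truth are at most $c\sqrt g+O(\varepsilon)$. Those more than $C$ cells from both points are $O(\varepsilon)$.

With probability tending to one, the noise in the same units is at most $\varepsilon$ at $s'$ and at the boundedly many templates near the truth. It is also at most $\sqrt a+\varepsilon$ over the whole bank. For small $\varepsilon$, the peak then lies within $C$ cells of $s'$. By (A2), this has probability at least $N^{-\chi-O(\varepsilon)}$ under the true law.

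There are order $N^a$ choices of $s'$, and each peak location is counted a bounded number of times. The final frequency error therefore exceeds $\frac15$ with probability at least $N^{a-\chi-O(\varepsilon)}$. Since $a-\chi>-2$, (2) gives $\eta_{\nu_c}\to\infty$.

(ii) Suppose the peak is a template $s'$ more than $C$ cells from the truth. Then $|\langle y,s'\rangle|\ge|\langle y,v_N\rangle|$, because $\sum|\lambda_u|\le1$. Hence

$$|\langle w,s'\rangle|+|\langle w,v_N\rangle|\ge(m_*-O(\varepsilon))\sqrt\Gamma .$$

By Cauchy–Schwarz and (A5), the noise energy in the span of $s'$ and $v_N$ is at least

$$\Bigl(\frac{m_*^2}{1+\|v_*\|^2}-O(\varepsilon)\Bigr)\Gamma=\bigl(\Lambda/2-O(\varepsilon)\bigr)\Gamma .$$

By (A1) and a union bound, such peaks have total probability at most $N^{a-g\Lambda/2+O(\varepsilon)}$. For $g>g_{\rm pk}$ and small $\varepsilon$ the exponent is below $-2$, so they contribute $o(1)$ to $\eta_{\nu_c}$. Lemma 2 covers all other peaks.

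(iii) The lower bound follows by taking a single $f_u$. For the upper bound, every $v\in\mathcal C$ has $x=|\langle1,v\rangle|\le\min(L,\|v\|)$, and $2x^2/(1+x^2)$ increases with $x$. ∎

*Proof of Corollary 1.* Give the four surrounding templates their bilinear interpolation weights $\lambda_u$. Under these weights, $u_1$ and $u_2$ are independent and centered, with variances at most $\frac1{36}$ and $\frac14$. Put

$$\varphi_u(t)=2\pi u_1t+\pi u_2\bigl(t^2-\tfrac1{12}\bigr),\qquad v=\sum\lambda_ue^{j\varphi_u}\in\mathcal C .$$

Since $\sum\lambda_u\varphi_u=0$,

$$|v(t)-1|\le\tfrac12\sum\lambda_u\varphi_u(t)^2\le\frac{\pi^2t^2}{18}+\frac{\pi^2}{8}\bigl(t^2-\tfrac1{12}\bigr)^2 .$$

Integration gives $x=|\langle1,v\rangle|\ge1-\pi^2/216-\pi^2/1440>0.9474$. It also gives

$$\|v-1\|\le\frac{\pi^2}{18\sqrt{80}}+\frac{\pi^2}{48\sqrt{180}}<0.077 .$$

As $\|v\|^2\le x^2+\|v-1\|^2$, we get $\Lambda\ge2x^2/(1.006+x^2)>0.943$.

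At $(\frac12,0)$, every offset has $|u_1|=\frac16$ or $|u_1|\ge\frac12$. By symmetry in $t$, $|\langle1,f_u\rangle|\le\int|\cos2\pi u_1t|\,dt$. This equals $3/\pi$ in the first case. In the second, Cauchy–Schwarz bounds it by $(\frac12+\frac1{2\pi})^{1/2}<3/\pi$. Part (iii) now gives $\Lambda\le18/(\pi^2+9)<0.954$. The choice $v=\cos(\pi t/3)$ gives $\Lambda>0.953$. ∎

## Appendix F. Proof of Theorem 3

*Lower bound.* Let

$$P_*(n)=2^{-d-1}\sum_{k=0}^d(-2)^k\binom nk .$$

In the binomial expansion of $2^{-d-1}(1-2)^n$, all terms with $k>d$ are integers. Hence $P_*(n)\equiv(-1)^n2^{-d-1}\pmod1$, and

$$e(P_*(n))=\exp\bigl(j(-1)^n\pi/2^d\bigr).$$

The inner product of the signals for $P=0$ and $P=P_*$ thus has real part $\cos(\pi/2^d)$ for every $N$. Their values of $\alpha$ differ by $\frac12$. Now (A3) gives (7). Dividing by the CRB gives $\eta_\alpha^*\to\infty$ for $g<g_d$.

*This pair is extremal.* Let $P$ have degree at most $k$, where $k\ge1$, and be periodic and nonconstant modulo one. We claim that, over a period,

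$$|\operatorname{mean}e(P)|\le\cos(\pi/2^k). \tag{11}$$

We follow the differencing proof of the separation lemma in [15], but measure distance by the angle $\angle(f,h)=\arccos|\operatorname{mean}f\bar h|$. This is the usual metric on complex lines.

Write $P_1(n)=P(n+1)-P(n)$. If $P_1$ is constant modulo one, then $e(P)$ is a nonconstant tone and has mean zero. This covers $k=1$. Otherwise, induction, the triangle inequality and shift invariance give

$$\pi/2^{k-1}\le\angle(e(P_1),1)=\angle\bigl(e(P(\cdot+1)),e(P)\bigr)\le2\,\angle(e(P),1),$$

which proves (11).

*Upper bound.* Maximize the correlation magnitude over the phases $\sum_{k=1}^d\alpha_k\binom nk$, with $\alpha_k\in\mathbb R/\mathbb Z$ on a grid of spacing $1/(N^k\lceil\ell\rceil)$, and return $\alpha_d$. There are $N^{d(d+1)/2+o(1)}$ templates. Let $\gamma_k$ be the differences between a template's coefficients and the true ones. The triangular map from $(N^k\gamma_k)_k$ to the offset $u$ of Lemma 2 is bounded and has a bounded inverse, and $u_d=N^d\gamma_d$. The grid is therefore $O(1/\ell)$-dense in $u$. In particular, up to phase, it contains a template $v$ with $\|v-s\|=o(1)$.

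Let $g>g_d$. Since $g_d\ge8d\,4^d/\pi^2>d^2+5d$, we can fix $\varepsilon$ with

$$d(d+1)/2-g(1-\varepsilon)/2<-2d .$$

By (A4) and a union bound, the templates whose correlation with $s$ is at most $\varepsilon$ contribute $o(1)$ to $\eta_\alpha$.

For the others we use Weyl's inverse theorem in the form of [21, Proposition 4.3]. It gives a constant $C=C(d,\varepsilon)$ with the following property. If $|N^{-1}\sum_ne(\sum_k\gamma_k\binom nk)|>\varepsilon$, then some positive integer $q\le C$ has $|q\gamma_k|_{\mathbb T}\le CN^{-k}$ for $1\le k\le d$. Thus $\gamma_k=p_k/q+O(N^{-k})$, and there are only $O(\ell^d)$ such templates.

Suppose some $p_k/q$ is not an integer. Then $\sum_k(p_k/q)\binom nk$ is nonconstant modulo one and has period $q\,d!$. The rest of the phase changes by $O(1/N)$ per sample. Averaging period by period and using (11), the correlation is at most $\cos(\pi/2^d)+O(1/N)$. By (A4), these templates contribute at most

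$$N^{\,2d-g(1-\cos(\pi/2^d))/2+o(1)}=o(1)$$

to $\eta_\alpha$. If instead every $p_k/q$ is an integer, the template has an offset $u=O(1)$. Such a template is selected with probability tending to one, and Lemma 2 gives $\eta_\alpha\to1$ uniformly in $P$. ∎
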